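\documentclass[12pt]{article}

\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{latexsym}

\newtheorem{proposition}{Proposition}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Ha}{\mathcal{H}^1}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\Per}{\mathrm{Per}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\pf}{\noindent\textbf{Proof.} }
\newcommand{\epf}{\quad$\Box$\medskip}


\begin{document}

\title{Existence of optimal shapes with Neumann boundary conditions
and arbitrary topology}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study planar shape optimization problems with Neumann boundary
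conditions, a positive boundary cost and no bound on the number of holes.
A perimeter bound does not make the state equation stable, since the holes
may form a Neumann sieve. We prove that an optimal shape exists
nevertheless, if the cost is any continuous function of finitely many
linear observations of the state, plus concave distributed and boundary
terms. No monotonicity or energy structure is required. The optimal shape
is described by an $SBV$ level function and may have cracks. Its state is
the limit, in the energy norm, of the states of a minimizing sequence of
smooth domains. For Lipschitz costs with a weighted perimeter, it is an
open set with boundary of finite length. We also show that existence may
fail for quadratic tracking plus perimeter.

\vspace{3mm}
\textbf{Key Words:} shape and topology optimization, Neumann boundary
conditions, perimeter penalization, existence, bang-bang principle,
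Neumann sieve

\vspace{2mm}
\textbf{MSC 2020:} 49Q10; 49J30; 49J45; 35B27
\end{abstract}

\section{Introduction}

The existence of optimal domains is one of the first questions of shape
optimization, see the monographs of Pironneau \cite{Pi}, Bucur and
Buttazzo \cite{BB}, Henrot and Pierre \cite{HP}. It is well understood
when the admissible domains are uniformly regular. Much less is known when
their topology is free and the Neumann condition is imposed on the unknown
boundary, which is the usual situation in topology optimization.

A model problem, with given sets $E\subset\subset D\subset\R^2$, is
\begin{eqnarray}
&&\min_{E\subset\Omega\subset D}\left\{\int_E J(x,y_\Omega)\,dx
+\int_{\partial\Omega}j(x,y_\Omega)\,d\Ha\right\},\label{1.1}\\
&&-\Delta y_\Omega+y_\Omega=f\ \hbox{ in }\Omega,\qquad
\frac{\partial y_\Omega}{\partial n}=0\ \hbox{ on }\partial\Omega.
\label{1.2}
\end{eqnarray}
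Murea and Tiba \cite{MT} treat it by level functions and Hamiltonian
systems, in order to vary both the boundary and the topology. Their
existence result requires uniform bounds on the level functions and rests
on the theorem of Chenais \cite{Ch}. In the study of optimality conditions
in \cite{Ti}, existence is assumed. In the plane, uniform regularity may
be replaced by bounds on the perimeter and on the number of holes,
Chambolle and Doveri \cite{CD}; see also Bucur and Varchon \cite{BV}.

If $j>0$, the cost controls the perimeter, and one would like to know
whether this alone gives existence. It does when the holes are filled with
a weak material, see Ambrosio and Buttazzo \cite{AB} and, for a recent
non-self-adjoint example, \cite{GY}. For true holes or cracks, the results
known to us concern costs of energy type: the Mumford--Shah functional
\cite{DCL}, the compliance \cite{CL}, or related energies with Robin or
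Navier conditions \cite{BG}, \cite{BCGN}. Such costs are lower
semicontinuous, and there is no need to pass to the limit in the state
equation. For a general cost this passage is needed, and it is false. A
row of slits separated by very small gaps has bounded length, but in the
limit it acts as a membrane with the law $\partial y/\partial n=\mu[y]$.
This is the Neumann sieve \cite{Mu}, \cite{Da}, \cite{Kh}. It was
identified as an obstacle to perimeter penalization in inverse problems by
Rondi \cite{Ro}.

We show that this obstacle can be avoided for a large class of costs.
Shapes are described by level functions that are allowed to jump, so that
cracks are included, but membranes are not. We obtain the following.

\begin{itemize}
\item[a)] An optimal shape exists if the cost is an arbitrary continuous
function of finitely many linear observations (volume, compliance,
averages, sensor values), plus distributed and boundary terms concave in
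the state. Its cost is the infimum over smooth domains, and the states of
some smooth minimizing sequence converge to its state strongly, together
with their gradients (Theorem \ref{t:exist}). This is the main result.
\item[b)] For Lipschitz costs with a weighted perimeter, the optimal shape
is an open set whose boundary has finite length (Theorem \ref{t:reg}).
\item[c)] The restriction to finitely many observations cannot be dropped.
The cost $\int_E(y_\Omega-y_d)^2dx+\alpha\Ha(\partial\Omega)$ may have no
minimizer, even among the generalized shapes (Theorem \ref{t:ex}).
\end{itemize}

\noindent
We do not prove that the optimal boundary is smooth. On its irregular
part, the Neumann condition has the weak meaning given in Section 2, see
also Remark \ref{r:space}.

The proof of a) has two parts. First, the limits of states are exactly the
$SBV$ functions that satisfy a dissipation inequality. Its defect is a
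measure on the graph of the state, as in the kinetic formulation of
conservation laws \cite{LPT}, and represents the energy lost in sieves.
Second, a state with nonzero defect is the midpoint of two other limit
states with the same observations and no additional boundary. Hence
extremal states have no sieves. This is a bang-bang principle in the
spirit of Lyapunov's theorem and of Neustadt \cite{Ne}. Here the
variations solve a nonlinear equation, and the observations are preserved
by means of the Borsuk--Ulam theorem, a device known from Hobby and Rice
\cite{HR}. For Dirichlet conditions, optimal domains were obtained from
relaxed ones, by different arguments, in \cite{BDM}, \cite{BVe}.

In Section 2 we formulate the problem and prove compactness. Section 3
contains the approximation by smooth domains and Section 4 the existence
theorem. Regularity is discussed in Section 5 and the counterexample in
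Section 6.

\section{Problem formulation and preliminaries}

Let $E\subset\subset D$ be bounded open subsets of $\R^2$ with smooth
boundaries; $E$ may be empty or disconnected. Let $\cO$ be the family of
Lipschitz open sets with $E\subset\Omega\subset D$, and let
$f\in L^\infty(D)$. After an affine change of $f$ and of the state, we may
assume
$$
1\le f\le 2,
$$
and we put $f=1$ outside $D$. Then $1\le y_\Omega\le2$ in $\Omega$. States
are always extended by zero, so that a state determines its domain. The
problem $(\cP)$ is to minimize over $\cO$ the cost
\begin{equation}\label{cost}
\Phi(\ell(y_\Omega))+\int_\Omega J(x,y_\Omega)\,dx
+\int_{\partial\Omega}j(x,y_\Omega)\,d\Ha ,
\end{equation}
where $\ell=(\ell_1,\dots,\ell_M)$ and
$$
\ell_i(y)=\int_{\{y>0\}}(a_iy+b_i)\,dx,\qquad a_i,b_i\in L^\infty(D).
$$
Throughout, $\Phi:\R^M\to\R$ is continuous, $J$ is a bounded
Carath\'eodory function on $D\times[1,2]$, and $j$ is continuous and
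strictly positive on $\overline D\times[1,2]$. The volume and the
compliance are observations of this type. So are point values in $E$, by
the local representation formula for (\ref{1.2}). We do not require
$\Omega$ to be connected. For (\ref{1.1}) with $E$ connected this does not
change the infimum, as the other components may be discarded.

We use the theory of $SBV$ functions from \cite{AFP}. The approximate
gradient, the jump set and the traces of $v$ are denoted by $\nabla v$,
$S_v$, $v^\pm$. Inclusions between jump sets hold up to $\Ha$-null sets.
The \emph{generalized shapes} are the elements of
\begin{eqnarray*}
\cG&=&\{g\in SBV(\R^2);\ g\in\{0\}\cup[1,2]\hbox{ a.e.},\
\nabla g\in L^2,\ \Ha(S_g)<\infty,\\
&&\quad g=0\hbox{ outside }D,\ g\ge1\hbox{ in }E,\ g|_E\in H^1(E)\}.
\end{eqnarray*}
The material occupies $\Omega_g=\{g>0\}$, and $S_g$ consists of the
boundary and of the cracks. For $\varphi=\varphi(x,t)\in C^1(\R^3)$, let
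$\varphi_g$ be equal to $\varphi(x,g(x))$ in $\Omega_g$ and to zero
elsewhere. By the chain rule, $\varphi_g\in SBV$ and
$S_{\varphi_g}\subset S_g$. We define $H^1(g)$ as the closure of the pairs
$(\varphi_g,\nabla\varphi_g)$ in $L^2(\Omega_g)^3$.

\begin{proposition}\label{p:space}
An element $(v,G)$ of $H^1(g)$ is determined by $v$, and we write
$G=\nabla v$. If $v$ is bounded, then $v\in SBV(\R^2)$, its approximate
gradient is $G$, and $S_v\subset S_g$. If $\psi\in C^1(\R^3)$ has bounded
gradient, then $\psi(x,v)\chi_{\Omega_g}\in H^1(g)$ and the chain rule
holds.
\end{proposition}

\pf Let $v_n$ be functions of the form $\varphi_g$ with
$(v_n,\nabla v_n)\to(v,G)$. The last statement follows by passing to the
limit in $\psi(x,v_n)$. Let $\zeta\in C^1(\R)$ be bounded, with bounded
derivative. The singular part of $D(\zeta(v_n)\chi_{\Omega_g})$ is bounded
by $2\|\zeta\|_\infty\Ha\llcorner S_g$. In the limit, the same bound holds
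for $D(\zeta(v)\chi_{\Omega_g})-\zeta'(v)G\,dx$. Thus
$\zeta(v)\chi_{\Omega_g}$ is in $SBV$, has gradient $\zeta'(v)G$ and jumps
only on $S_g$. This gives the other statements.\epf

The state $y_g\in H^1(g)$ is the unique solution of the Neumann problem
\begin{equation}\label{state}
\int_{\Omega_g}(\nabla y_g\cdot\nabla v+y_gv)\,dx=\int_{\Omega_g}fv\,dx,
\quad\forall v\in H^1(g).
\end{equation}
By Proposition \ref{p:space}, the usual truncation argument gives
$1\le y_g\le2$ in $\Omega_g$. Hence $y_g\in\cG$ and $S_{y_g}\subset S_g$.
With the convention $j(x,0)=0$, the problem $(\cP^*)$ is
\begin{equation}\label{gcost}
\min_{g\in\cG}\left\{\Phi(\ell(y_g))+\int_{\Omega_g}J(x,y_g)\,dx
+\int_{S_g}\left(j(x,y_g^+)+j(x,y_g^-)\right)d\Ha\right\}.
\end{equation}

\begin{remark}
If $\Omega\in\cO$ and $g=\chi_\Omega$, then $H^1(g)=H^1(\Omega)$ and
(\ref{gcost}) is (\ref{cost}). Suppose that, near some point, $S_g$ is a
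Lipschitz arc and the essential ranges of $g$ on its two sides are
disjoint. Then the test functions on the two sides are independent, and
(\ref{state}) gives $\partial y_g/\partial n=0$ on each material side.
Cracks are counted twice in the cost, as limits of thin holes.
\end{remark}

It is convenient to work with the states alone. For $y\in\cG$, define a
measure $\lambda_y$ on $\overline D\times[1,2]$ by
$$
\int\zeta\,d\lambda_y=\int_{S_y}\left(\zeta(x,y^+)+\zeta(x,y^-)\right)d\Ha,
\qquad\zeta(x,0):=0 .
$$
Its mass $P(y)$ is the perimeter, with cracks counted twice. We put
\begin{eqnarray*}
\cJ(y)&=&\Phi(\ell(y))+\int_{\Omega_y}J(x,y)\,dx+\int j\,d\lambda_y,\\
N_y(\varphi)&=&\int_{\Omega_y}
\left(\nabla y\cdot\nabla\varphi_y+(y-f)\varphi_y\right)dx,
\qquad\varphi\in C^1(\R^3),
\end{eqnarray*}
and we introduce the \emph{Neumann states} and the \emph{dissipative
states}:
\begin{eqnarray*}
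\cN&=&\{y\in\cG;\ N_y(\varphi)=0\hbox{ for all }\varphi\},\\
\cD&=&\{y\in\cG;\ N_y(\varphi)\le0\hbox{ whenever }\partial_t\varphi\ge0\}.
\end{eqnarray*}
Each $y_g$ belongs to $\cN$, and $\cJ(y_g)$ is at most the cost of $g$.
Conversely, each $y\in\cN$ is the state of the shape $g=y$, whose cost is
$\cJ(y)$. Therefore $(\cP^*)$ is equivalent to the minimization of $\cJ$
on $\cN$. The class $\cN$ also contains the variational solution of
(\ref{1.2}) in any open set $E\subset\Omega\subset D$ with
$\Ha(\partial\Omega)<\infty$, by \cite[Prop.~4.4]{AFP}.

\begin{proposition}\label{p:q}
For $y\in\cD$, there is a finite measure $q\ge0$ on
$\overline D\times[1,2]$ such that
\begin{equation}\label{q}
N_y(\varphi)+\int\partial_t\varphi\,dq=0,\quad\forall\varphi\in C^1(\R^3).
\end{equation}
We have $y\in\cN$ if and only if $q=0$. The projection $q_0$ of $q$ on
$\overline D$ has no atoms.
\end{proposition}

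\pf If $\partial_t\varphi=0$, then both $\pm\varphi$ are admissible and
$N_y(\varphi)=0$. Thus $\partial_t\varphi\mapsto-N_y(\varphi)$ is a well
defined nonnegative distribution supported in $\overline D\times[1,2]$,
that is, a measure. For $\varphi=t\,\xi(x)$, $\xi\ge0$, we get
$\int\xi\,dq_0\le C\|\xi\|_{H^1(\R^2)}$. Since points have zero capacity,
there are no atoms.\epf

\begin{proposition}\label{p:comp}
Let $y_n\in\cD$, with $P(y_n)$ bounded. On a subsequence, $y_n\to y$ and
$\chi_{\Omega_{y_n}}\to\chi_{\Omega_y}$ in $L^2$,
$\nabla y_n\rightharpoonup\nabla y$ in $L^2$, and
$\lambda_{y_n}\rightharpoonup\lambda$, where $y\in\cD$ and
$\lambda\ge\lambda_y$. In particular, $\cJ(y)\le\liminf\cJ(y_n)$, and
$\cJ$ attains its minimum on $\cD$.
\end{proposition}

\pf The choice $\varphi=t$ gives $\int|\nabla y_n|^2dx\le|D|$. Ambrosio's
theorems \cite[Thms.~4.7, 4.8]{AFP} give the convergences and $y\in\cG$.
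In $N_{y_n}(\varphi)$, the term
$\int\partial_t\varphi(x,y_n)|\nabla y_n|^2dx$ is lower semicontinuous if
$\partial_t\varphi\ge0$, and the other terms converge. Hence $y\in\cD$.

Let $\zeta\in C^1([1,2])$, $\zeta\ge0$, and $\zeta(0)=0$. Both
$D\zeta(y_n)$ and its absolutely continuous part converge weakly to the
corresponding objects for $y$, so the jump parts converge too. Their total
variations are bounded by the projections of $\zeta\lambda_{y_n}$ on
$\overline D$. Thus $|\zeta(y^+)-\zeta(y^-)|\,\Ha\llcorner S_y$ is bounded
by the projection of $\zeta\lambda$. Let
$\lambda_x(dt)\,\Ha\llcorner S_y(dx)$ be the part of $\lambda$ whose
projection is absolutely continuous with respect to $\Ha\llcorner S_y$.
Using a countable dense set of functions $\zeta$, we get, for a.e.
$x\in S_y$,
$$
\int\zeta\,d\lambda_x\ge|\zeta(y^+(x))-\zeta(y^-(x))|,\quad\forall\zeta .
$$
Therefore $\lambda_x$ has an atom of mass at least one at each nonzero
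trace, that is, $\lambda\ge\lambda_y$. Finally, $\cJ$ controls $P$ because
$\min j>0$.\epf

\section{Approximation by smooth domains}

\begin{theorem}\label{t:approx}
For any $y\in\cD$, there are $C^\infty$ open sets $\Omega_n$, with
$E\subset\subset\Omega_n\subset\subset D$, such that
$$
y_{\Omega_n}\to y\hbox{ in }L^2,\qquad\Ha(\partial\Omega_n)\to P(y),
\qquad\cJ(y_{\Omega_n})\to\cJ(y).
$$
Moreover, $\nabla y_{\Omega_n}\to\nabla y$ strongly in $L^2$ if and only
if $y\in\cN$.
\end{theorem}

The usual density theorems in $SBV$ are not sufficient here, since a cut
of arbitrarily small length may stop a finite flux. We approximate the
state and its flux together.

Let $\Gamma$ be a finite union of segments and let $O$ be a union of
bounded components of $\R^2\setminus\Gamma$. We denote by $L(O)$ the
length of $\Gamma$, each point being counted as many times as it has sides
in $O$. A \emph{polygonal pair} consists of $u\in H^1(O)$, $1\le u\le2$,
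and $\tau\in L^2(O)^2$, such that
\begin{equation}\label{green}
\int_O(\tau\cdot\nabla v+d\,v)\,dx+\int_\Gamma m[v]\,d\Ha=0,
\quad\forall v\in H^1(O)\cap L^\infty(O).
\end{equation}
Here $[v]=v^+-v^-$, $d\in L^1(O)$, and $m\in L^1(\Gamma)$ is continuous
outside a finite set. We require that $m$ is carried by finitely many
segments which have $O$ on both sides and on each of which $[u]$ is a
nonzero constant. The error of the pair is
$$
\mathcal{E}=\int_O\left(|\nabla u-\tau|^2+|d-u+f|\right)dx
+\int_\Gamma(m[u])_-\,d\Ha .
$$

\begin{proposition}\label{p:sieve}
Given a polygonal pair, a compact subset of $O$ and $\kappa>0$, there is a
$C^\infty$ open set $\Omega\subset\overline O$ containing this subset,
such that $\Ha(\partial\Omega)\le L(O)+\kappa$ and
$\|y_\Omega-u\|^2_{L^2(O)}\le\mathcal{E}+\kappa$.
\end{proposition}

\pf Put $\mu=|m|/|[u]|$ where $m\neq0$, and $\mu=0$ elsewhere. Let $z$ be
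the variational solution of
\begin{equation}\label{memb}
\int_O(\nabla z\cdot\nabla v+(z-f)v)\,dx+\int_\Gamma\mu[z][v]\,d\Ha=0 .
\end{equation}
Then $1\le z\le2$. For $v=z-u$, the difference of (\ref{memb}) and
(\ref{green}) is
$$
\|v\|^2_{H^1(O)}+\int_\Gamma\mu[v]^2
=\int_O\left((\tau-\nabla u)\cdot\nabla v+(d-u+f)v\right)
+\int_\Gamma(m-\mu[u])[v].
$$
The last integrand vanishes where $m[u]\ge0$. Elsewhere it equals
$-2\mu[u][v]\le\mu[v]^2+|m[u]|$. As $|v|\le1$, we get
$\|z-u\|^2_{L^2}\le\mathcal{E}$.

It remains to approximate $z$. By monotone convergence, we may assume that
$\mu$ is constant on finitely many disjoint closed segments, interior to
the edges of $\Gamma$, and zero elsewhere. We recall the sieve
construction \cite{Mu}, \cite{Da} for one such segment
$\Sigma\subset\{x_2=0\}$; it is done on all of them at once. Divide
$\Sigma$ into intervals of length $\epsilon$, with midpoints $c$. Define
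$r_\epsilon$ by $\pi/\log(\epsilon/2r_\epsilon)=2\mu\epsilon$, and add the
gaps $\Sigma\cap B(c,r_\epsilon)$ to $O$. Let $z_\epsilon$ be the Neumann
solution in the resulting set $O_\epsilon$, and let $z_0$ be a weak limit
point in $H^1(O)$.

Let $w_\epsilon$ be equal to $1$ in the discs $B(c,r_\epsilon)$, to $0$
outside the discs $B(c,\epsilon/2)$, and harmonic in between. Then
$w_\epsilon\rightharpoonup0$ in $H^1$. Take $v\in H^1(O)$, Lipschitz on
each side near $\Sigma$. The function $v\mp\frac12w_\epsilon[v](x_1)$, for
$\pm x_2>0$, belongs to $H^1(O_\epsilon)$. Using it as a test function, we
find
$$
\int_O(\nabla z_\epsilon\cdot\nabla v+(z_\epsilon-f)v)\,dx
+\mu\epsilon\sum_c\left(\delta_c(\epsilon/2)-\delta_c(r_\epsilon)\right)
\to0,
$$
where $\delta_c(r)$ is the difference of the means of $z_\epsilon[v]$ on
the upper and lower halves of $\partial B(c,r)$. By the Poincar\'e
inequality in the discs $B(c,r_\epsilon)$, which are not slit,
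$\epsilon\sum\delta_c(r_\epsilon)=O(\epsilon^{1/2})$. By the same
inequality in half-discs and the compactness of traces,
$\epsilon\sum\delta_c(\epsilon/2)\to\int_\Sigma[z_0][v]$. Hence $z_0=z$.

Finally, fix $\epsilon$. For small $r$, the set of points of $O_\epsilon$
at distance more than $r$ from $\partial O_\epsilon$ is bounded by
segments and circular arcs of total length at most $L(O)+o(1)$. We round
its corners. These sets exhaust $O_\epsilon$, so any weak limit of their
states is in $H^1(O_\epsilon)$ and solves the Neumann problem there. All
the states are bounded, so the convergences hold in $L^2$.\epf

From now on, $y\in\cD$ is fixed and $\sigma=\nabla y$. Consider a grid of
open squares $Q$ of side $h$. For almost every position of the grid, the
following properties hold for all $Q$. By slicing
\cite[Thms.~3.107, 3.108]{AFP}, $S_y$ meets $\partial Q$ in a finite
number $k=k_Q$ of points, and $y|_{\partial Q}$ jumps exactly there, with
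limits $y^\pm$. On the remaining arcs $A_1,\dots,A_k$, numbered
counterclockwise, it is of class $H^1$ and its derivative is the
tangential component of $\sigma\in L^2(\partial Q)^2$. On each arc either
$y\ge1$, or $y=0$ and $\sigma=0$; in the second case the arc is called
void. Moreover, for all $\varphi\in C^1(\R^3)$,
\begin{equation}\label{loc}
\int_Q\left(\sigma\cdot\nabla\varphi_y+(y-f)\varphi_y\right)dx
+\int_{Q\times\R}\partial_t\varphi\,dq
=\int_{\partial Q}\varphi_y\,\sigma\cdot n\,d\Ha .
\end{equation}
Indeed, the average of (\ref{loc}) over translations of $Q$, against a
smooth weight $\rho$, is (\ref{q}) for $(\rho*\chi_Q)\varphi$, and it is
enough to consider countably many $\varphi$. We use only such grids. A
square is \emph{cut} if $k\ge1$. We denote by $V_i$ the mean of $y$ on
$A_i$.

\begin{proposition}\label{p:flux}
For each cut square there are numbers $F_{il}=-F_{li}$ and $r_i$ such that
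\begin{eqnarray}
&&\sum_l|F_{il}|\le\int_{A_i}|\sigma\cdot n|,\qquad
\int_{A_i}\sigma\cdot n=\sum_lF_{li}+r_i,\qquad\sum_i|r_i|\le h^2,
\label{f1}\\
&&\sum_{i<l}\left(F_{il}(V_l-V_i)\right)_-\le4h\int_{\partial Q}|\sigma|^2,
\label{f2}\\
&&F_{il}F_{i'l'}=0\quad\hbox{if }i<i'<l<l'.\label{f3}
\end{eqnarray}
\end{proposition}

\pf We lift the flux to the graph. Let $T$ be the vector measure in $\R^3$
which is the sum of $(0,0,q)\llcorner(Q\times\R)$ and of the image of
$(\sigma,|\sigma|^2)\chi_Q\,dx$ under $x\mapsto(x,y(x))$. By (\ref{loc}),
$\int\nabla\varphi\cdot dT=\int\varphi\,d\nu$, where $\nu$ is the image
under the same map of
$$
\sigma\cdot n\,\Ha\llcorner\partial Q-(y-f)\chi_{Q\cap\Omega_y}\,dx .
$$
Smirnov's theorem \cite[Thm.~C]{Sm} states that, when $T$ and $\nu$ are
finite measures related in this way, there is a finite measure $\varpi$ on
oriented rectifiable arcs $\gamma$ with the following properties:
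$\int\Ha\llcorner\gamma\,d\varpi\le|T|$; the unit tangent of almost every
$\gamma$ is $dT/d|T|$; the initial and the final points are distributed
according to $\nu^-$ and $\nu^+$. Here the third component of $T$ is
nonnegative, so $t$ does not decrease along the curves.

Let $\varpi_{il}$ be the mass of the curves which start over $A_i$ and end
over $A_l$, and put $F_{il}=\varpi_{il}-\varpi_{li}$. The curves with an
endpoint over $Q$ have mass at most $h^2$, and (\ref{f1}) follows. For a
curve from $x'\in A_i$ to $x''\in A_l$ we have $y(x')\le y(x'')$.
Consequently
$$
\sum_{i,l}\varpi_{il}(V_i-V_l)_+\le\sum_i\int_{A_i}|y-V_i|\,|\sigma\cdot n|
\le\sum_i\left(\int_{A_i}|\sigma|\right)^2,
$$
which gives (\ref{f2}).

The curves from $A_i$ to $A_l$ add up to a measure $\theta T$ with
$0\le\theta\le1$. Its horizontal projection is the field
$\sigma_{il}=\theta(x,y)\sigma\in L^2(Q)^2$. This field is divergence free
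in $Q$. Its normal trace is in $L^2(\partial Q)$, is carried by
$A_i\cup A_l$, and has integral $-\varpi_{il}$ on $A_i$ and $\varpi_{il}$
on $A_l$. Let $\psi_{il}\in H^1(Q)$ be its stream function. If $\{i',l'\}$
separates $i$ from $l$, then $\psi_{il}$ is constant on $A_{i'}$ and on
$A_{l'}$, and the two values differ by $\varpi_{il}$. Since $\sigma_{il}$
and $\sigma_{i'l'}$ are parallel,
$$
0=\int_Q\sigma_{i'l'}\cdot\nabla\psi_{il}\,dx
=\int_{\partial Q}\psi_{il}\,\sigma_{i'l'}\cdot n\,d\Ha
=\pm\varpi_{il}\varpi_{i'l'} .
$$
This proves (\ref{f3}).\epf

We now replace the contents of a cut square by a planar network with the
same fluxes. The estimate for the flow along chords is of the type used by
Dweik and Santambrogio \cite{DS}.

\begin{proposition}\label{p:square}
Let $0<\eta<1/2$. In each cut square there are a union $\Gamma_Q$ of at
most $6k$ segments, a function $u\in H^1(Q\setminus\Gamma_Q)$ with values
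in $\{0\}\cup[1,2]$ and trace $y$ on $\partial Q$, and $\tau$, $d$, $m$ as
in a polygonal pair on $O_Q=\{u>0\}\setminus\Gamma_Q$, except that the
right-hand side of (\ref{green}) is $\int_{\partial Q}v\,\sigma\cdot n$.
They satisfy
\begin{equation}\label{sq}
\int_{O_Q}(|\nabla u|^2+|\tau|^2)+\int_{\Gamma_Q}(m[u])_-
\le C_\eta h\int_{\partial Q}|\sigma|^2,\qquad\int_{O_Q}|d|\le h^2 .
\end{equation}
If $k=2$ and $x',x''$ are the jump points, then
$\Ha(\Gamma_Q)\le|x'-x''|+C\eta h$, with $C$ absolute. If, moreover, one
arc is void, then $O_Q$ lies on one side of $\Gamma_Q$.
\end{proposition}

\pf When $\sigma$ and $\tau$ are scaled as gradients, the quantities to be
estimated are invariant under dilations. So we describe the construction
in the unit square centred at $0$. Fix a smooth convex body $K$ with
positive curvature, $(1-\eta)Q\subset K\subset\subset Q$. A bar denotes
the radial projection from $\partial Q$ to $\partial K$.

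\emph{Ports.} Call $\{i,l\}$ an edge if $F_{il}\ne0$. By (\ref{f3}), the
edges form an outerplanar graph, so there are at most $2k$ of them. If $i$
belongs to some edge, divide $A_i$ into consecutive arcs $A_{il}$, one for
each edge $\{i,l\}$, such that
$$
\frac{|F_{il}|}{|A_{il}|}=\beta_i:=\frac1{|A_i|}\sum_{l'}|F_{il'}| .
$$
We place them counterclockwise in the order $l=i-1,i-2,\dots,i+1$ (modulo
$k$). By (\ref{f3}) and by this ordering, the convex hulls $R_{il}$ of
$\bar A_{il}\cup\bar A_{li}$, $i<l$, have disjoint interiors.

\emph{The layer $Q\setminus K$.} We use the bi-Lipschitz coordinates
$x=(1-\theta)s+\theta\bar s$, $s\in\partial Q$, $0<\theta<1$. In the
sector $s\in A_i$ put
$$
u=(1-\theta)y(s)+\theta V_i .
$$
Let $b_0=\sigma\cdot n$. Let $b_1=F_{li}/|A_{il}|$ on $A_{il}$, and
$b_1=0$ on the arcs without ports. With $s_i$ the first point of $A_i$,
define on $A_i\times(0,1)$ the field
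$$
B=\left(-\int_{s_i}^s\left(b_0-b_1-\frac{r_i}{|A_i|}\right),\
-(1-\theta)b_0-\theta b_1\right).
$$
By (\ref{f1}), it has no flux through the lateral sides. Its divergence is
$r_i/|A_i|$. It receives the flux $b_1$ at $\theta=1$ and delivers $b_0$
at $\theta=0$. Let $\tau$ be its Piola transform, and
$d=\mathrm{div}\,\tau$ in the sector. By (\ref{f1}) and the Poincar\'e
inequality on $A_i$, the integral of $|\nabla u|^2+|\tau|^2$ on the sector
is at most $C_\eta\int_{A_i}|\sigma|^2$. The integral of $|d|$ is $|r_i|$.

\emph{The flux in $K$.} For an edge $i<l$, parametrize $A_{il}$
counterclockwise and $A_{li}$ clockwise, with constant speed, by
$s\in(0,1)$. Let $a(s)$, $b(s)$ be the projections on $\partial K$. The
chords $[a(s),b(s)]$ are disjoint and fill $R_{il}$. The Jacobian of
$(s,\theta)\mapsto(1-\theta)a+\theta b$ is
$$
\Theta=(1-\theta)\det(a',b-a)+\theta\det(b',b-a)
\ge c_\eta|b-a|^2\min(|A_{il}|,|A_{li}|).
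$$
Indeed, both determinants are positive, and the distance from one end of a
chord to the tangent at the other end is at least $c_\eta|b-a|^2$. Put
$\tau=F_{il}(b-a)/\Theta$ in $R_{il}$, $\tau=0$ in the rest of $K$, and
$d=0$ in $K$. Then
$$
\int_K|\tau|^2
=\sum_{i<l}F_{il}^2\iint\frac{|b-a|^2}{\Theta}\,ds\,d\theta
\le C_\eta\sum_{i<l}|F_{il}|(\beta_i+\beta_l)
=C_\eta\sum_i\beta_i^2|A_i|,
$$
and this is at most $C_\eta\int_{\partial Q}|\sigma|^2$, by (\ref{f1}).

\emph{The function $u$ in $K$.} The body $K$ consists of the caps
$\mathrm{conv}\,\bar A_i$ and of the polygon $\Pi$ spanned by the
projections of the jump points, which is degenerate for $k\le2$. Put
$u=V_i$ in the $i$-th cap, $u=V_i$ in $R_{il}\cap\Pi$ for $i<l$, and $u=0$
in the rest of $\Pi$. Let $\Gamma_Q$ be the closure of the jump set of
$u$. It is contained in the $k$ radial segments, the $k$ sides of $\Pi$
and the lateral sides of the sets $R_{il}$; in the count $6k$, pieces of
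the same segment are taken together.

Along a chord $[a(s),b(s)]$, the only possible jump of $u$ is from $V_i$
to $V_l$, at the point $c(s)$ where the chord enters the $l$-th cap. For
bounded $v\in H^1(O_Q)$, integration along the chords gives
$$
\int_{R_{il}}\tau\cdot\nabla v\,dx
=F_{il}\int_0^1\left(v(b(s))-v(a(s))-[v](c(s))\right)ds .
$$
If $V_i=V_l$, the last term vanishes. Otherwise let $m$ be the density of
the image of $F_{il}\,ds$ under $c$. It is integrable and continuous
outside a finite set, since $c$ is piecewise $C^1$ with nonzero derivative
on $(0,1)$. The first two terms cancel with the flux $b_1$ of the layer.
This gives the required form of (\ref{green}). The integral of $(m[u])_-$
is the left-hand side of (\ref{f2}), so (\ref{sq}) holds. For $k=2$,
$\Gamma_Q$ is contained in the polygonal line through
$x',\bar x',\bar x'',x''$, and the last statements follow.\epf

\noindent\textbf{Proof of Theorem \ref{t:approx}.}
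\emph{Choice of the grid.} Split $S_y$ into $S_1$, where one trace is
zero, and $S_2$, so that $P(y)=\Ha(S_1)+2\Ha(S_2)$. After a rotation, the
tangent to $S_y$ is almost nowhere parallel to an axis. Fix $\eta$. By
rectifiability, there are finitely many disjoint compact $C^1$ arcs,
strictly monotone in both coordinates and grouped in two sets $\Lambda_1$,
$\Lambda_2$, such that
$$
Z=(S_1\triangle\Lambda_1)\cup(S_2\triangle\Lambda_2)
\quad\hbox{satisfies}\quad\Ha(Z)<\eta .
$$
On average over the positions of the grid, a rectifiable set of length $l$
has at most $2l/h$ points on the grid lines. Let $y_Q$, $\sigma_Q$ be the
means on $Q$. The average of
$$
\omega_h=\sum_Qh\int_{\partial Q}\left(|y-y_Q|^2+|\sigma-\sigma_Q|^2\right)
$$
tends to zero with $h$, by the continuity of translations in $L^2$. By
Markov's inequality we may choose the grids so that $\omega_h\to0$, $Z$
has at most $8\eta/h$ points on the grid lines, and $S_y$ has at most
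$8P(y)/h$. The cut squares then have total area $O(h)$, and therefore
\begin{equation}\label{cutsmall}
\sum_{Q\ \mathrm{cut}}h\int_{\partial Q}|\sigma|^2
\le2\omega_h+8\sum_{Q\ \mathrm{cut}}\int_Q|\sigma|^2\to0 .
\end{equation}

\emph{The polygonal pair.} In the cut squares we use Proposition
\ref{p:square}. If $y=0$ on $\partial Q$, we leave $Q$ void. In the other
squares, let $u$ be the harmonic extension of $y|_{\partial Q}$, and put
$\tau=\sigma$, $d=(y-f)\chi_{\Omega_y}$. There, Green's formula is
(\ref{loc}) with $\varphi$ independent of $t$, and
$$
\int_Q|\nabla u-\sigma_Q|^2\le Ch\int_{\partial Q}|\sigma-\sigma_Q|^2 .
$$
In all the uncut squares, the maximum principle gives
$$
\int_Q|u-y_Q|^2\le h^2\max_{\partial Q}|y-y_Q|^2
\le Ch\int_{\partial Q}\left(|y-y_Q|^2+h^2|\sigma|^2\right).
$$
The traces and the normal fluxes agree on the grid lines, so we obtain a
polygonal pair on a set $O_h$. By these estimates, (\ref{sq}) and
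(\ref{cutsmall}), we have $u\to y$ in $L^2$ and $\mathcal{E}\to0$ as
$h\to0$. For the term $|d-u+f|$, notice that it is at most $|u-y|$ in the
uncut squares of $O_h$.

\emph{The length.} For small $h$, each closed square meets at most one of
the monotone arcs, and this arc meets $\partial Q$ in at most two points.
Hence $k_Q\le2+\#(Z\cap\partial Q)$. Call $Q$ exceptional if $\partial Q$
meets $Z$ or if $\overline Q$ contains an endpoint of an arc. The sum of
$hk_Q$ over these squares is at most $C\eta+o(1)$, and so is their
contribution to $L(O_h)$. We may assume that the arcs avoid the vertices
of the grid. Then any other cut square has exactly two jump points. They
both lie in $S_i$ and on one arc of $\Lambda_i$, where $i=1$ or $i=2$. By
Proposition \ref{p:square}, this square contributes at most
$i\,\Ha(\Lambda_i\cap Q)+C\eta h$. Summing, we get
$$
\limsup_{h\to0}L(O_h)\le P(y)+C\eta(1+P(y)).
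$$

\emph{Conclusion.} Proposition \ref{p:sieve} gives smooth sets $\Omega_h'$
with the same bound for the perimeter and with states tending to $y$. We
may take them so that
$$
\{x\in E;\ \dist(x,\partial E)\ge3h\}\subset\Omega_h'
\subset\{x;\ \dist(x,D)<3h\}.
$$
Take a smooth, compactly supported field which, near $\partial E$ and
$\partial D$, is the unit normal field directed into
$D\setminus\overline E$. Let $\Psi_h$ be its flow at time $4h$. Then
$E\subset\subset\Psi_h(\Omega_h')\subset\subset D$. We have
$\Psi_h\to\mathrm{id}$ in $C^1$ and $f\circ\Psi_h-f\to0$ in $L^2$. A
change of variables and the energy estimate show that the limits of the
states and of the perimeters are not modified.

A diagonal choice as $\eta\to0$ gives $y_n=y_{\Omega_n}\to y$ with
$\limsup P(y_n)\le P(y)$. By Proposition \ref{p:comp}, each limit point of
$\lambda_{y_n}$ dominates $\lambda_y$. Its mass is not larger, so it
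equals $\lambda_y$. Thus $P(y_n)\to P(y)$ and $\cJ(y_n)\to\cJ(y)$.
Finally, by (\ref{q}) with $\varphi=t$,
$$
\int|\nabla y_n|^2dx=\int(f-y_n)y_n\,dx\to\int(f-y)y\,dx
=\int|\nabla y|^2dx+q(\R^3),
$$
and the last statement follows from Proposition \ref{p:q}.\epf

\begin{corollary}\label{c:gap}
The class $\cD$ is exactly the set of $L^2$ limits of states of domains in
$\cO$ with bounded perimeters, and
$\inf(\cP)=\inf(\cP^*)=\min_{\cD}\cJ$.
\end{corollary}

\section{Bang-bang property and existence}

The next statement is the key point. We perturb the flux through the sieve
in two opposite ways. The perturbation is switched off wherever it could
reverse the sign of the dissipation. This makes it nonlinear, but it
remains odd.

\begin{proposition}\label{p:split}
Let $y\in\cD\setminus\cN$. There are $u_+\neq u_-$ in $\cD$ such that
$$
y=\frac{u_++u_-}2,\qquad\Omega_{u_\pm}=\Omega_y,\qquad
S_{u_\pm}\subset S_y,\qquad\ell(u_\pm)=\ell(y).
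$$
\end{proposition}

\pf Write $\Omega=\Omega_y$, and let $q\ne0$ be given by Proposition
\ref{p:q}. Let $H$ be the closure of the triples
$I\varphi=(\varphi_y,\nabla\varphi_y,\partial_t\varphi)$ in the Hilbert
space $L^2(\Omega)\times L^2(\Omega)^2\times L^2(q)$. Its elements are
written $V=(v,\nabla v,\dot v)$. Here $v\in H^1(y)$, but $\dot v$ need not
be determined by $v$. For $Y=I(t)=(y,\nabla y,1)$, relation (\ref{q})
becomes
\begin{equation}\label{Y}
\langle Y,V\rangle=\int_\Omega fv\,dx,\quad\forall V\in H .
\end{equation}

\emph{The variation.} For a Borel function $\omega=\omega(x)$ with
$|\omega|\le1/2$, consider the equation for $W=(w,\nabla w,\dot w)\in H$:
\begin{equation}\label{W}
\langle W,V\rangle=\int\omega\,(1-|\dot w|)_+\,\dot v\,dq,
\quad\forall V\in H .
\end{equation}
By the Riesz theorem, this is a fixed point problem for a contraction of
ratio $1/2$. It has a unique solution $W(\omega)$, and
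$$
W(-\omega)=-W(\omega),\qquad
\|W(\omega)-W(\omega')\|\le2\|\omega-\omega'\|_{L^2(q)} .
$$
Put $b=\dot w-\omega(1-|\dot w|)_+$. If $|\dot w|\ge1$, then $b=\dot w$.
If $|\dot w|<1$, then $|b|\le1$. In both cases
\begin{equation}\label{sign}
(1+b)(1+\dot w)\ge0\quad q\hbox{-a.e.}
\end{equation}

\emph{The function $u=y+w$ belongs to $\cD$.} By (\ref{Y}) and (\ref{W}),
\begin{equation}\label{U}
\int_\Omega(\nabla u\cdot\nabla v+(u-f)v)\,dx=-\int(1+b)\,\dot v\,dq,
\quad\forall V\in H .
\end{equation}
Choose $\varphi_n$ with $I\varphi_n\to Y+W$. Let $\psi\in C^1(\R^3)$ have
bounded gradient and $\partial_t\psi\ge0$. We use (\ref{U}) with
$V_n=I(\psi(x,\varphi_n(x,t)))$. The first two components of $V_n$
converge to $\psi(x,u)$ and to its gradient. The third one is
$\partial_t\psi(x,\varphi_n)(1+\dot w)+o(1)$ in $L^2(q)$. By (\ref{sign}),
\begin{equation}\label{udiss}
\int_\Omega\left(\nabla u\cdot\nabla(\psi(x,u))+(u-f)\psi(x,u)\right)dx
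\le0 .
\end{equation}
Take first $\psi=\psi(t)$, vanishing exactly on $[1,2]$. Both terms are
nonnegative, and the second is positive where $u\notin[1,2]$. Hence
$1\le u\le2$ in $\Omega$. By Proposition \ref{p:space}, $u\in\cG$,
$\Omega_u=\Omega$ and $S_u\subset S_y$. Now (\ref{udiss}) means that
$u\in\cD$. Replacing $\omega$ by $-\omega$, we get the same for $y-w$.

\emph{If $w=0$, then $\omega=0$ $q$-a.e.} Indeed, in this case
$\nabla w=0$, and (\ref{W}) gives $\int b\,\partial_t\varphi\,dq=0$ for
all $\varphi$. Thus $b=0$, that is, $\dot w=\omega/(1+|\omega|)$. The
space $H$ is stable under multiplication by functions $\xi\in C^1(\R^2)$,
so $(0,0,\xi\dot w)\in H$. Then (\ref{Y}) gives
$$
\int\xi\,\frac{\omega}{1+|\omega|}\,dq_0=0,\quad\forall\xi\in C^1(\R^2),
$$
and the claim follows. It is here that we need $\omega$ to be independent
of $t$.

\emph{The observations.} Since $q_0\neq0$ has no atoms, there are disjoint
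Borel sets $X_0,\dots,X_M$ of positive $q_0$ measure. For $c$ in the unit
sphere of $\R^{M+1}$, let $\omega_c=\frac12\sum_ic_i\chi_{X_i}$. The map
$$
c\mapsto\left(\int_\Omega a_i\,w(\omega_c)\,dx\right)_{1\le i\le M}\in\R^M
$$
is continuous and odd. By the Borsuk--Ulam theorem it vanishes at some
$c$. The functions $u_\pm=y\pm w(\omega_c)$ have all the required
properties.\epf

From now on we use the hypothesis
\begin{equation}\label{conc}
J(x,\cdot)\hbox{ and }j(x,\cdot)\hbox{ are concave on }[1,2].
\end{equation}
It is satisfied, in particular, for $J=0$ and $j=j(x)$. No further
condition is imposed on $\Phi$.

\begin{theorem}\label{t:bang}
Assume (\ref{conc}). For any $y\in\cD$ there is $u\in\cN$ such that
$$
\Omega_u=\Omega_y,\qquad S_u\subset S_y,\qquad\ell(u)=\ell(y),\qquad
\cJ(u)\le\cJ(y).
$$
\end{theorem}

\pf Let $\mathcal{K}$ be the set of $u\in\cD$ with the first three
properties. It contains $y$. By Proposition \ref{p:comp}, it is compact in
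$L^2$ and $\cJ$ is lower semicontinuous on it. The inclusion of the jump
sets passes to the limit because the projections of the measures
$\lambda_u$ are bounded by $2\Ha\llcorner S_y$. Among the minimizers of
$\cJ$ on $\mathcal{K}$, choose $u$ with maximal $L^2$ norm.

If $u\notin\cN$, Proposition \ref{p:split} gives $u=(u_++u_-)/2$, with
distinct $u_\pm\in\mathcal{K}$ and $S_{u_\pm}\subset S_u$. On each side of
$S_u$, the trace of $u$ is the mean of the traces of $u_\pm$, and the
three traces vanish together. By (\ref{conc}) and $j>0$, we get
$\cJ(u_+)+\cJ(u_-)\le2\cJ(u)$. Hence both $u_\pm$ are minimizers. One of
them has a larger norm than $u$, a contradiction.\epf

\begin{theorem}\label{t:exist}
Assume (\ref{conc}). Then $(\cP^*)$ has an optimal shape $g^*$, and its
cost equals $\inf(\cP)$. There is a minimizing sequence of $C^\infty$ open
sets $\Omega_n$ for $(\cP)$ such that $\Ha(\partial\Omega_n)\to P(g^*)$
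and
$$
\chi_{\Omega_n}\to\chi_{\Omega_{g^*}},\qquad y_{\Omega_n}\to y_{g^*},
\qquad\nabla y_{\Omega_n}\to\nabla y_{g^*}\quad\hbox{strongly in }L^2(D).
$$
\end{theorem}

\pf By Proposition \ref{p:comp} and Theorem \ref{t:bang}, the minimum of
$\cJ$ on $\cD$ is attained at some $u\in\cN$. Take $g^*=u$, so that
$y_{g^*}=u$, and apply Theorem \ref{t:approx} and Corollary
\ref{c:gap}.\epf

\begin{remark}
The proof that $(\cP^*)$ has a solution does not use Section 3. It is
valid without change in $\R^N$, $N\ge2$, with $\mathcal{H}^{N-1}$ in place
of $\Ha$. It also allows $\Phi$ to be lower semicontinuous with values in
$\R\cup\{+\infty\}$, so that finitely many equality or inequality
constraints on the observations are included. The comparison with smooth
domains is proved only in the plane and for continuous $\Phi$. The
argument is for a single load $f$.
\end{remark}

\section{Regularity of the optimal shapes}

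\begin{theorem}\label{t:reg}
Assume that $\Phi$ is Lipschitz, that $J(x,\cdot)$ is concave and
Lipschitz uniformly in $x$, and that $j=j(x)$. Let $y\in\cN$ be optimal,
and let $\Omega^*$ be the largest open set in which $y$ is locally $H^1$
and $y\ge1$. Then $E\subset\Omega^*\subset D$, $\Omega^*=\Omega_y$ up to a
set of zero area, and $\Ha(\partial\Omega^*)<\infty$. In
$D\setminus\overline E$, the sets $\partial\Omega^*$ and $S_y$ differ by
an $\Ha$-null set.
\end{theorem}

\pf We follow the scheme of De Giorgi, Carriero and Leaci \cite{DCL}, with
a monotonicity argument as in Bonnet \cite{Bo}. Since the cost is not an
energy, we apply it to the state and to the adjoint states together.

Let $a_0(x)$ be a bounded measurable supergradient of $J(x,\cdot)$ at
$y(x)$, extended by zero outside $\Omega_y$, and put $a_{M+1}=f$. For
$0\le i\le M+1$, let $p_i\in H^1(y)$ solve (\ref{state}) with $g=y$ and
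right-hand side $a_i$. Thus $p_{M+1}=y$. These functions are bounded, so
they are in $SBV$ and jump only on $S_y$. For concentric discs
$B_r\subset U=D\setminus\overline E$, put
$$
e(r)=\sum_i\int_{B_r}|\nabla p_i|^2dx,\qquad l(r)=\Ha(S_y\cap B_r).
$$
Multiplying the test functions by radial cut-offs, we get, for a.e. $s$,
\begin{equation}\label{gr}
\int_{B_s\cap\Omega_y}(\nabla p_i\cdot\nabla v+(p_i-a_i)v)\,dx
=\int_{\partial B_s}v\,\nabla p_i\cdot n\,d\Ha
\end{equation}
for $v=p_i$ and for all $v=\varphi_y$. Call $s$ \emph{good} if
$\partial B_s\cap S_y=\emptyset$; null sets of radii are discarded when
needed. The other radii in $(0,r)$ have measure at most $l(r)$. On a good
circle the $p_i$ are of class $H^1$, and either $y\ge1$ everywhere or
$y=0$ everywhere.

\emph{Decay of the energy.} Use (\ref{gr}) with $v$ equal, on $\Omega_y$,
to $p_i$ minus its mean on $\partial B_s$. Wirtinger's inequality gives
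$e(s)\le\frac s2e'(s)+Cs^2$ for good $s$. For the other radii, $e'\ge0$.
The integral of $ds/s$ over the good radii in $(\kappa r,r)$ is at least
$-\log(\kappa+l(r)/r)$. By Gronwall's lemma, for $0<\kappa<1$,
\begin{equation}\label{dec}
e(\kappa r)\le\left(\kappa+\frac{l(r)}r\right)^2e(r)+C_\kappa r^2 .
\end{equation}

\emph{Removal of the boundary from a good disc.} Let $B=B_s$, with $s$
good. Let $\hat p_i$ be obtained from $p_i$ by harmonic replacement in
$B$, and put $\hat y=\hat p_{M+1}$. Then $\hat y\in\cG$ and
$S_{\hat y}=S_y\setminus B$. We claim that $\hat p_i\in H^1(\hat y)$. This
is clear if $y=0$ on $\partial B$. Otherwise $H^1_0(B)\subset H^1(\hat y)$.
Take $(\varphi_n)_y\to p_i$ so fast that the convergence holds in
$H^1(\partial B_s)$ for a.e. good $s$. The harmonic replacements of
$(\varphi_n)_{\hat y}$ are in $H^1(\hat y)$ and converge to $\hat p_i$.

We have
$$
\sum_i\int_B(|\nabla p_i|^2+|\nabla\hat p_i|^2)\,dx+s^2
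\le\epsilon:=e(s)+se'(s)+s^2 .
$$
For $v=\varphi_{\hat y}$, apply (\ref{gr}) first to $\varphi_y$ and then,
by density, to $v|_B\in H^1(B)$. Together with the equation of $p_i$, this
gives
\begin{eqnarray}
\int_{\Omega_{\hat y}}(\nabla\hat p_i\cdot\nabla v+(\hat p_i-a_i)v)
&=&\int_B(\nabla\hat p_i-\nabla p_i)\cdot\nabla v\nonumber\\
&&+\int_{B\cap\Omega_{\hat y}}(\hat p_i-a_i)v
-\int_{B\cap\Omega_y}(p_i-a_i)v .\quad\label{res}
\end{eqnarray}
By density, (\ref{res}) holds for all $v\in H^1(\hat y)$. Let $z\in\cN$ be
the state of the shape $\hat y$. For $i=M+1$ and $v=z-\hat y$, we get
$\|z-\hat y\|^2_{H^1(\hat y)}\le C\epsilon$, hence
$\int_B|\nabla z|^2\le C\epsilon$. Then $v=z$ gives, for all $i$,
$$
\int a_iz=\int f\hat p_i+O(\epsilon)=\int fp_i+O(\epsilon)
=\int a_iy+O(\epsilon).
$$
It follows that $\cJ(z)\le\cJ(y)+C\epsilon-(\min j)\,l(s)$. By optimality,
$l(s)\le C\epsilon$. If $l(r)\le r/4$, there is a good $s\in(r/2,r)$ with
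$e'(s)\le8e(r)/r$. Therefore
\begin{equation}\label{elim}
l(r)\le r/4\quad\Longrightarrow\quad l(r/2)\le C(e(r)+r^2).
\end{equation}

\emph{Iteration.} Put $\theta(r)=(e(r)+l(r))/r$ and let $\kappa\le1/4$. If
$\theta(r)\le\kappa/2$, then (\ref{elim}) applies at the radius
$2\kappa r$. With (\ref{dec}) we obtain
$\theta(\kappa r)\le C_0\kappa\,\theta(r)+C_\kappa r$, where $C_0$ does
not depend on $\kappa$. Fix $\kappa$ with $C_0\kappa\le1/2$, and then
$r_0$ with $C_\kappa r_0\le\kappa/4$. By induction, if
$\theta(r)\le\kappa/2$ for one $r\le r_0$, then $\theta(r)\to0$ as
$r\to0$. Consequently, the set $U_0$ of the centres in $U$ at which
$\theta(r)\to0$ is open.

By the density theorems \cite[Thms.~2.56, 2.63]{AFP}, $U\setminus U_0$ and
$S_y\cap U$ differ by an $\Ha$-null set. Hence $y\in H^1(U_0)$, and in
each component of $U_0$ either $y=0$ or $y\ge1$. Thus
$\partial\Omega^*\subset(U\setminus U_0)\cup\partial E\cup\partial D$, and
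$\Omega^*=\Omega_y$ almost everywhere. Finally, $\Ha$-almost every point
of $S_y$ lies in $\overline{\Omega^*}$ but not in $\Omega^*$.\epf

\begin{remark}\label{r:space}
The optimal state solves $-\Delta y+y=f$ in $\Omega^*$. Its space of test
functions $H^1(y)$ is a closed subspace of $H^1(\Omega^*)$, which contains
the restrictions of all the functions in $H^1(\R^2)$. We do not know
whether it is the whole of $H^1(\Omega^*)$. For instance, we have not
excluded that two parts of $\Omega^*$ are in perfect contact along a set
of zero length and positive capacity. Neither do we prove that the number
of holes is finite.
\end{remark}

\section{An example without optimal shapes}

In this section the discs $B_r$ are centred at the origin. We choose
$$
D=B_4,\qquad R=B_3\setminus\overline{B_2},\qquad E=B_1\cup R,\qquad
f=1+\chi_{B_1}.
$$
For a constant $\mu>0$, let $y_d$ be the solution of the membrane problem
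(\ref{memb}) in $O=B_3\setminus\partial B_1$, with conductance $\mu$ on
$\partial B_1$. It is radial. As $\mu\to0$, it tends to $f$ in $C^1$ on
each of the two pieces. For small $\mu$ we have
\begin{equation}\label{leak}
y_d\in\cD,\qquad P(y_d)=10\pi,\qquad
\int_{B_1}(2-y_d)\,dx=2\pi\mu\,|[y_d]|>0 .
\end{equation}
We consider the tracking cost
\begin{equation}\label{track}
\cJ(y)=\int_E(y-y_d)^2dx+\alpha P(y).
\end{equation}

\begin{theorem}\label{t:ex}
If $\mu>0$ and $\alpha>0$ are small enough, the infimum of (\ref{track})
over $\cO$ is $10\pi\alpha$. It is attained neither in $\cO$ nor by any
generalized shape.
\end{theorem}

The difficulty is that a sieve with open gaps is shorter than the full
membrane. We must show that this gain never pays for the tracking error,
whatever the geometry.

\medskip
\pf Let $y\in\cD$ satisfy $\cJ(y)\le10\pi\alpha=\cJ(y_d)$. By Corollary
\ref{c:gap}, it is enough to show that equality holds and that
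$y\notin\cN$. Put
$$
\rho=\|y-y_d\|_{L^2(E)},\qquad\delta=10\pi-P(y).
$$
For $\alpha\le1$, we have $\rho^2\le\alpha\delta\le\min(\delta,10\pi\alpha)$.
The constants below do not depend on $y$, $\mu$, $\alpha$. The test
function $\varphi=t-1$ gives
\begin{equation}\label{en}
\int|\nabla y|^2dx\le\int_{B_1}(2-y)\,dx\le C(\mu+\alpha^{1/2}).
\end{equation}

\emph{Level sets.} For a.e. $t\in(5/4,7/4)$, let $F_t=\{y>t\}$,
$G_t=\{0<y<t\}$ and $l(t)=\Ha(\partial^*F_t\setminus S_y)$. For small
$\mu$, the sets $B_1\setminus F_t$ and $R\setminus G_t$ have area at most
$64\rho^2$, which is small. As $y$ has no jumps in $E$, the relative
isoperimetric inequalities in $B_1$ and $R$ give
\begin{equation}\label{iso}
|B_1\setminus F_t|+|R\setminus G_t|\le Cl(t).
\end{equation}
For any set $F$ of finite perimeter,
$\Per(F)\ge\int_F\mathrm{div}(\beta(|x|)x/|x|)\,dx$ if $|\beta|\le1$ and
$\beta(0)=0$. For $F_t$ we take $\beta(r)=\min(r,1)$. For $G_t$ we take
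$\beta=-\min(r,1)$ on $[0,2]$ and $\beta=\min(2r-5,1)$ for $r\ge2$. In the
second case the divergence has integral $10\pi$ on $R$, is negative with
integral $-2\pi$ on $B_2\setminus B_1$, and is positive outside $B_3$. By
(\ref{iso}),
\begin{equation}\label{cal}
\Per(F_t)\ge2\pi+\frac14|F_t\setminus B_1|-Cl(t),\qquad
\Per(G_t)\ge8\pi-Cl(t).
\end{equation}
For $s\le t$, each nonzero trace of $y$ contributes to the perimeter of at
most one of the sets $G_s$, $\{s<y<t\}$, $F_t$. Hence
\begin{equation}\label{three}
\Per(G_s)+\Per(\{s<y<t\})+\Per(F_t)\le P(y)+2l(s)+2l(t).
\end{equation}

For $0<a<1/4$, take $s=\frac32-a$, $t=\frac32+a$, and put
$$
W_a=\{s<y<t\},\qquad\Lambda(a)=\int_{W_a}|\nabla y|\,dx,\qquad
\gamma=l(s)+l(t).
$$
By the coarea formula, $\Lambda$ is absolutely continuous and
$\Lambda'(a)=\gamma$ a.e. We combine (\ref{iso})--(\ref{three}), for the
pairs $(s,t)$ and $(s,s)$, and find
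\begin{equation}\label{key}
\rho^2\le\delta\le C\gamma,\qquad
\Per(W_a)+|F_s\setminus B_1|+|B_1\setminus F_t|\le C\gamma .
\end{equation}

\emph{The energy in $W_a$ does not concentrate.} Let $Q$ be a square of
side $r\le1$. Let $\xi$ be a cut-off function equal to $1$ in $Q$,
supported in the doubled square, with $0\le\xi\le1$, $|\nabla\xi|\le C/r$,
$|\nabla^2\xi|\le C/r^2$. Put $\zeta(y)=\min((y-s)_+,2a)$. By
approximation, $\xi\zeta$ is an admissible test function, so
$$
\int_{W_a\cap Q}|\nabla y|^2dx
\le-\int\zeta(y)\nabla y\cdot\nabla\xi\,dx+Cr^2 .
$$
By (\ref{key}), $\zeta(y)=2a\chi_{B_1}$ outside a set of area $C\gamma$.
We may therefore replace $\zeta(y)$ by $2a\chi_{B_1}$, with an error at
most $C\gamma^{1/2}/r$. Next,
$|\int_{B_1}\nabla y_d\cdot\nabla\xi|\le Cr$. The function $v=y-y_d$ is
bounded in $H^1(B_1)$, so $\|v\|^2_{L^2(\partial B_1)}\le C\rho$ by the
trace inequality. Hence
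$$
\left|\int_{B_1}\nabla v\cdot\nabla\xi\right|
=\left|\int_{\partial B_1}v\frac{\partial\xi}{\partial n}
-\int_{B_1}v\Delta\xi\right|\le C(\rho/r)^{1/2}+C\rho/r .
$$
For $0<\gamma\le1$, choose $r=\gamma^{1/6}$. As $\rho\le C\gamma^{1/2}$,
we obtain
$$
\int_{W_a\cap Q}|\nabla y|^2dx\le C\gamma^{1/6}.
$$

\emph{A differential inequality.} Cover the plane by a grid of such
squares. If $\gamma$ is below a fixed constant, then
$|W_a|\le C\gamma^2\le r^2/2$, by (\ref{key}) and the isoperimetric
inequality. The relative isoperimetric inequality in each square gives
$$
\Lambda(a)\le C\gamma^{1/12}\sum_Q|W_a\cap Q|^{1/2}
\le C\gamma^{1/12}\Per(W_a)\le C\gamma^{13/12}.
$$
This bound also holds for larger $\gamma$, since $\Lambda$ is bounded, and
for $\gamma=0$, since then $|W_a|=0$. Thus $\Lambda'\ge c\Lambda^{12/13}$
a.e. in $(0,1/4)$. If $\Lambda(1/8)>0$, integration gives
$\Lambda(1/4)\ge c_0$, with $c_0>0$ absolute. This contradicts (\ref{en})
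when $\mu$ and $\alpha$ are small.

Therefore $\Lambda(a)=\gamma=0$ for a.e. $a<1/8$. By (\ref{key}),
$\rho=\delta=0$ and $\zeta(y)=2a\chi_{B_1}$. Hence $\cJ(y)=10\pi\alpha$
and, by (\ref{leak}),
$$
N_y(\zeta)=2a\int_{B_1}(y_d-2)\,dx\neq0 .
$$
This shows that $y\notin\cN$.\epf

\begin{remark}
In this example, the gradients of the states converge strongly along no
minimizing sequence, because a strong limit would belong to $\cN$. On the
other hand, replace $y-y_d$ in (\ref{track}) by its projection on any
finite dimensional space of bounded functions, for instance a finite
element space on $E$. Then Theorems \ref{t:exist} and \ref{t:reg} apply,
and an optimal shape exists.
\end{remark}

\end{document}
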